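\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ALG}{\ensuremath{\textsc{A}}}
\newcommand{\OPT}{\ensuremath{\textsc{Opt}}}
\newcommand{\DHk}{\ensuremath{\textsc{DH}_k}}
\newcommand{\Harm}{\ensuremath{\textsc{Harmonic}_k}}
\newcommand{\CR}[1]{\mathrm{CR}_{a,b}(#1)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Online Bin Covering with Similar Items:\\
When Dual Harmonic Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Christ, Favrholdt, and Larsen studied online bin covering with item sizes
in an interval that contains one or two of the points
$\frac12,\frac13,\dots$, called borders. They showed that Dual Harmonic
then has a better asymptotic competitive ratio than Dual Next-Fit.
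We compare Dual Harmonic with all online algorithms.

Let $\frac1p$ be the largest border in the interval. If it is the only
one, we prove that the best deterministic ratio is exactly
$\frac{p^2+1}{p(p+1)}$, for every $p\ge2$. Dual Harmonic attains this
with two open bins, so unbounded space gives no advantage. For two borders,
we determine exactly when Dual Harmonic is an optimal deterministic
algorithm. The same adversary settles deterministic bin packing on all
intervals with one or two borders and $p\ge3$: the best ratio is
$1+\frac1p$, attained by Harmonic.

These exact values allow us to separate randomized algorithms, against an
oblivious adversary, from deterministic ones. For bin covering with sizes in
$(\frac14,1)$, the best deterministic ratio is $\frac34$, and a randomized
algorithm does strictly better. Randomization also helps in bin packing
with one border and $p\ge3$. It does not help in bin covering with one
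border and $p\le3$.
\end{abstract}

\section{Introduction}

In bin covering~\cite{AJKL}, items must be distributed among bins so that
as many bins as possible receive a total size of at least one. In the
online version, each item must be placed for good before the next is
revealed. If item sizes are unrestricted, the best deterministic
competitive ratio is $\frac12$~\cite{AJKL,CT}, and almost any sensible
algorithm attains it.

The inputs behind this bound mix tiny items with items that nearly cover a
bin. Christ, Favrholdt, and Larsen~\cite{CFL} pointed out that in
applications such as food packaging, items tend to be of similar size. They
modeled this by confining the sizes to an interval $(a,b)$ containing one
or two of the points $\frac12,\frac13,\dots$, which we call
\emph{borders}. They found the competitive ratio of Dual Harmonic, \DHk,
on each such interval, and showed that it exceeds that of Dual Next-Fit. On
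this and other evidence, they recommended \DHk{} for situations that call
for guarantees.

This leaves the question of whether a third algorithm gives a better
guarantee, and there is reason to expect one. \DHk{} never combines an item
just below a border with an item just above it, although these combinations
are what an optimal solution profits from. In bin packing, the standard
remedy is to set aside a fraction of the items for partners that may arrive
later~\cite{Yao,LL}. Refinements of this idea have brought the ratio from
$1.691$, which is optimal in bounded space~\cite{LL}, to below
$1.579$~\cite{AH}.

We show that with one border, no deterministic algorithm improves on
\DHk{} at all. With two borders, we identify exactly the intervals on which
one does. The method also applies to bin packing. Finally, we show that
some of these optimal deterministic ratios can be beaten using
randomization. Table~\ref{tab} lists the results. Throughout, $\frac1p$ is
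the largest border in $(a,b)$, and
\[
\rho_p=\frac{p^2+1}{p(p+1)},\qquad
\rho'_p=\frac{p^3+2p^2+2}{p(p+1)(p+2)},\qquad
\beta_p=\frac{p+2}{p(p+1)}.
\]
Where the table shows a strict inequality, the improvement we obtain is
small, and we do not determine the optimal ratio.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llccc}
\hline
Problem & Interval & (Dual) Harmonic & Deterministic & Randomized\\
\hline
Covering & one border & $\rho_p$ & $\rho_p$ & $\rho_p$ if $p\le3$\\
 & two borders, $b\le\beta_p$ & $\rho_p$ & $\rho_p$ & $\rho_p$ if $p\le3$\\
 & two borders, $b>\beta_p$, $p=2$ & $\frac34$ & $\frac34$ & $>\frac34$\\
 & two borders, $b>\beta_p$, $p\ge3$ & $\rho'_p$ & $>\rho'_p$ & $>\rho'_p$\\
\hline
Packing & one border, $p\ge3$ & $1+\frac1p$ & $1+\frac1p$ & $<1+\frac1p$\\
 & two borders, $p\ge3$ & $1+\frac1p$ & $1+\frac1p$ & \\
\hline
\end{tabular}
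\caption{The best possible asymptotic competitive ratios (last two
columns). The ratios of Dual Harmonic are from~\cite{CFL}.}
\label{tab}
\end{table}

Later work on online bin covering has considered stochastic
input~\cite{FR}, advice~\cite{BFKL}, and predictions~\cite{BK}. We know of
no earlier tight bound for all deterministic algorithms on the intervals
of~\cite{CFL}. For bin packing, tight bounds are known when there are only
two item sizes, both given in advance. The worst pair then has ratio
$\frac43$~\cite{GJY}, and if both sizes are at most $\frac1{p-1}$, it has
ratio $\frac{p^2}{p^2-p+1}$~\cite{EL}. This is less than $1+\frac1p$, so our
packing bound cannot be proved with two fixed sizes.
Chandra~\cite{Chandra} asked whether randomization helps in online bin
packing, and extended the classical lower bound technique to randomized
algorithms. Our separations concern restricted sizes and do not decide the
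unrestricted question.

Our adversary chooses sizes by binary search, making the first item of a bin
harder to use than the later ones. This device comes from cardinality
constrained bin packing~\cite{BCKK,FK}. The version with multiplicative gaps
is due to Balogh, B\'ek\'esi, D\'osa, Epstein, and Levin~\cite{BBDEL}, who
also use a variable number of phases alternating between two kinds of
items. What we add is a growth argument that makes the bound exact. An
algorithm can gain on \DHk{} only through bins that it leaves unfinished
between rounds, and it must pay for these out of its earlier gains. This
limits the rate at which its gain can grow. The adversary makes the input
grow faster, while keeping it perfectly suited to \OPT{} after every round.

After the definitions, Section~\ref{sec:det} treats deterministic
algorithms and Section~\ref{sec:rand} treats randomized ones.

\subsection*{Bin Covering and Bin Packing}

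An input $I$ is a sequence of items with sizes in an interval
$(a,b)\subseteq(0,1)$ known to the algorithm. In bin covering, $\ALG(I)$
is the number of bins to which the algorithm \ALG{} assigns a total size of
at least one. In bin packing, no bin may receive more than one, and
$\ALG(I)$ is the number of bins used. \OPT{} is an optimal offline
algorithm. There is no limit on the number of open bins or on running time.

The \emph{competitive ratio} $\CR{\ALG}$ of a covering algorithm is the
supremum of all $c$ such that $\ALG(I)\ge c\,\OPT(I)-O(1)$ for all $I$.
For a packing algorithm, it is the infimum of all $c$ such that
$\ALG(I)\le c\,\OPT(I)+O(1)$ for all $I$. For a randomized algorithm,
$\ALG(I)$ is replaced by its expectation on the fixed sequence $I$.

Note that $b\le\frac1{p-1}$. The interval has one border if
$\frac1{p+1}\le a<\frac1p$, and two if $\frac1{p+2}\le a<\frac1{p+1}$.

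\subsubsection*{The Harmonic algorithms}

For covering, an item with size in $[\frac1j,\frac1{j-1})$ has
\emph{weight} $\frac1j$. For packing, an item with size in
$(\frac1{j+1},\frac1j]$ has weight $\frac1j$. We let $W$ denote the total
weight of the input.

We assume that $k\ge p+1$. On intervals with one or two borders, the
covering algorithm \DHk{} and the packing algorithm \Harm~\cite{LL} then
keep items of different weights apart, and put $j$ items of weight $\frac1j$
in each bin. Hence, both have value $W\pm O(1)$. We use the following
result~\cite[Theorems~3 and~5]{CFL}:
\begin{equation}\label{eq:CFL}
\CR{\DHk}=
\begin{cases}
\rho_p & \text{for one border, and for two borders with $b\le\beta_p$,}\\
\rho'_p & \text{for two borders with $b>\beta_p$.}
\end{cases}
\end{equation}

\section{Competitive Analysis of Deterministic Algorithms}
\label{sec:det}

\subsection{The adversary}\label{sec:adv}

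We first describe the adversary without fixing the item sizes. Its
parameters are an integer $m\ge1$ and a real number $\lambda>1$. Each item
is \emph{strong} or \emph{weak}, and has an integer \emph{level}. In the
applications, the kind and the level determine the size. A \emph{group}
consists of one strong item and $m$ weak items of lower levels. Groups will
be the bins of the offline solution.

Let $N$ be an upper bound on the number of items. The adversary maintains
a window, initially $(0,2^N)$, and the level of the next item is the
midpoint of the window. Once the algorithm has placed the item, it is
declared \emph{high} if it is strong or is the first item in its bin, and
\emph{low} otherwise. The window shrinks to its lower half after a high
item, and to its upper half after a low item. Thus, the levels are distinct
integers, a high item is above all later items, and a low item is below all
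later items. In particular:
\begin{itemize}
\item The first item in a bin has the highest level in that bin.
\item A strong item is above all later items and all low items.
\end{itemize}

The sequence starts with $h_0$ strong items followed by $mh_0$ weak items.
This brings us to \emph{checkpoint}~$0$. At checkpoint $i$, there are
$h_i$ strong and $mh_i$ weak items. The next round consists of
$m\lfloor h_i/\lambda\rfloor$ weak items followed by
$\lfloor h_i/\lambda\rfloor$ strong items, and ends at checkpoint $i+1$.

Consider a bin whose first item is strong. We call it \emph{pending} if it
contains no weak item, and \emph{mixed} otherwise. If it starts with
exactly $j$ strong items, its \emph{value} is $\max\{0,m+1-j\}$. At a
checkpoint, let $h$ be the number of strong items, $G$ the total value of
the mixed bins, $U$ the total value of the pending bins, and $B$ the
number of bins whose first item is weak. In the next lemma, $\Phi$ should
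be thought of as the lead of the algorithm over the Harmonic algorithm.

\begin{lemma}\label{lem:adv}
Let $\gamma>0$, $h_0\ge2m(\lambda+1)/\gamma$,
$R=\lfloor2m(\lambda+1)/\gamma\rfloor$, and $N=(m+1)2^{R+1}h_0$.
Suppose that each checkpoint has an associated number $\Phi$ such that
\begin{itemize}
\item[(a)] $\Phi\le G-\lambda U$, and
\item[(b)] if $\Phi\ge0$, then $B\le m(1-\frac1\lambda)h$.
\end{itemize}
Then there is a checkpoint at which $\Phi<\gamma h$ and the items can be
partitioned into $h$ groups.
\end{lemma}

\begin{proof}
Let $q=1+\frac1\lambda<2$. Then $h_{i+1}=\lfloor qh_i\rfloor$, so $N$ items
suffice to reach checkpoint $R+1$.

In each round, the weak items come first. Hence, a bin that is mixed at
checkpoint $i+1$ was mixed or pending at checkpoint $i$, with the same
value. If $\Phi_i\ge\gamma h_i$, then (a) gives
\[
G_{i+1}\le G_i+U_i\le qG_i-\frac{\gamma h_i}{\lambda}.
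\]
Let $g_i=G_i/h_i$. Each mixed bin contains a strong item and has value at
most $m$, so $0\le g_i\le m$. Since
$g_{i+1}qh_i\le g_{i+1}(h_{i+1}+1)\le G_{i+1}+m$, we obtain
\[
g_{i+1}\le g_i-\frac{\gamma}{\lambda+1}+\frac{m}{h_i}
\le g_i-\frac{\gamma}{2(\lambda+1)}.
\]
If this held for $i=0,\dots,R$, then $g_{R+1}$ would be negative. Thus,
there is a first checkpoint $i^*\le R$ with $\Phi<\gamma h$.

It remains to form the groups at checkpoint $i^*$. The high weak items are
exactly the weak items that are first in their bins. At checkpoint $0$,
there are at most $mh_0$ of them. For $i<i^*$, condition (b) applies, and
\[
B_{i+1}\le B_i+m\lfloor h_i/\lambda\rfloor\le mh_i.
\]
Therefore, in every prefix of the sequence, there are at most $m$ times as
many high weak items as strong items. Assign the $r$th high weak item to
the $\lceil r/m\rceil$th strong item. That strong item arrived earlier, so
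it has a higher level. The low items are below all strong items and can
fill the remaining places arbitrarily.
\end{proof}

\subsection{Bin covering}

The first bound holds no matter how many borders the interval has.

\begin{theorem}\label{thm:cover}
If $\frac1p\in(a,b)$, where $p\ge2$, then every deterministic bin covering
algorithm \ALG{} has $\CR{\ALG}\le\rho_p$.
\end{theorem}

\begin{proof}
Let $m=p-1$ and $\lambda=\frac{p+1}{p-1}$. An item of level $i$ has size
$\frac1p+\delta p^i$ if it is strong, and $\frac1p-\delta p^i$ if it is
weak. Given $N$, we choose $\delta>0$ so small that all sizes lie in
$(a,b)\cap(\frac1{p+1},\frac1{p-1})$. A covered bin has at least $p$
items. Since $p^i>(p-1)p^{i-1}$, a set of exactly $p$ items covers a bin if
and only if its highest item is strong. Thus, every group covers a bin, and
a bin of \ALG{} whose first item is weak needs $p+1$ items.

We multiply all weights by $p(p+1)$, so that weak items weigh $p$ and
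strong items weigh $p+1$. The \emph{contribution} of a bin is $p(p+1)$ minus
its weight if it is covered, and minus its weight otherwise. At a checkpoint
with input $I$, the contributions sum to
\[
\Phi=p(p+1)\ALG(I)-(p^2+1)h.
\]

We verify (a) bin by bin.
\begin{itemize}
\item A bin whose first item is weak weighs at least $p(p+1)$ if it is
covered, so it contributes at most $0$.
\item A mixed bin starting with $j$ strong items weighs at least $p^2+j$
if it is covered, so it contributes at most its value.
\item A pending bin with $j<p$ items is not covered, and contributes at most
$-(p+1)\le-\lambda(p-j)$. With $j\ge p$ items, it has value $0$ and
contributes at most $0$.
\end{itemize}

For (b), note that a bin whose first item is weak either is uncovered or
has at least $p+1$ items. Counting items gives $ph\ge p\ALG(I)+B$. If
$\Phi\ge0$, then
\[
B\le ph-\frac{p^2+1}{p+1}h=\frac{p-1}{p+1}h
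\le\frac{2(p-1)}{p+1}h=m\Bigl(1-\frac1\lambda\Bigr)h.
\]

By Lemma~\ref{lem:adv}, for every $\gamma>0$, there are inputs with $h$
arbitrarily large, $\OPT(I)\ge h$, and $\ALG(I)<(\rho_p+\gamma)h$.
\end{proof}

For $p=2$, we have $\beta_2=\frac23$ and $\rho'_2=\frac34$. This value is
optimal as well.

\begin{theorem}\label{thm:pair}
If $a<\frac13$ and $b>\frac23$, then every deterministic bin covering
algorithm \ALG{} has $\CR{\ALG}\le\frac34$.
\end{theorem}

\begin{proof}
Let $m=1$ and $\lambda=2$, and choose $x$ with
$\max\{a,1-b,\frac14\}<x<\frac13$. An item of level $i$ has size
$1-x+\delta i$ if it is strong, and $x-\delta i$ if it is weak. We choose
$\delta>0$ so small that $x-\delta i$ satisfies the same inequalities as
$x$. A strong and a weak item cover a bin if and only if the strong item is
higher.

We multiply the weights by $4$, so that weak items weigh $1$ and strong
items weigh $2$. Defining contributions as before, with $4$ in place of
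$p(p+1)$, gives $\Phi=4\ALG(I)-3h$. Three weak items do not cover a bin.
Hence, the only bins of \ALG{} with a positive contribution consist of a
strong item followed by a weak item. They are mixed bins of value $1$, and
contribute $1$. A pending bin of value $1$ contributes $-2$. This
proves~(a).

Let $P$ be the number of bins with a positive contribution. Let $B'$ be the
number of bins whose first item is weak and which contain no other weak
item. The contribution of such a bin is odd and not positive, so it is at
most $-1$. Thus, $\Phi\ge0$ implies $P\ge B'$, and counting weak items gives
\[
h\ge P+B'+2(B-B')\ge2B.
\]
This proves (b), and the result follows from Lemma~\ref{lem:adv}.
\end{proof}

On the remaining intervals with two borders, \DHk{} can be beaten. We use
the following lemma here and again in Section~\ref{sec:rand}. Let $\omega$
be the smallest possible weight of a covered bin or, for packing, the
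largest possible weight of a bin. A bin of weight $\omega$ is \emph{tight}.
Given $I$, fix an optimal solution, let $t$ be the number of tight bins
among the $\OPT(I)$ bins that it counts, and let $D$ be the number of items
outside these $t$ bins.

\begin{lemma}\label{lem:gap}
For $a>0$, there is an $\eta>0$, depending only on $(a,b)$, such that the
following holds for every $c>0$.
\begin{itemize}
\item If a covering algorithm has $\E[\ALG(I)]\ge W+ct-\eta D-O(1)$ for all
$I$, then $\CR{\ALG}>\omega$.
\item If a packing algorithm has $\E[\ALG(I)]\le W-ct+\eta D+O(1)$ for all
$I$, then $\CR{\ALG}<\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
There are finitely many item weights. Let $w_0$ be the smallest, and let
$W'=W-\omega t\ge w_0D$. For covering, there is an $\omega'>\omega$ such that
every covered bin that is not tight weighs at least $\omega'$. Then
$\OPT(I)\le t+W'/\omega'$, so
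\[
\E[\ALG(I)]\ge(\omega+c)t+\Bigl(1-\frac{\eta}{w_0}\Bigr)W'-O(1)
\ge\min\Bigl\{\omega+c,\Bigl(1-\frac{\eta}{w_0}\Bigr)\omega'\Bigr\}\OPT(I)-O(1).
\]
The minimum exceeds $\omega$ for small $\eta$. For packing, there is an
$\omega'<\omega$ with $\OPT(I)\ge t+W'/\omega'$, and the ratio is at most
$\max\{\omega-c,(1+\eta/w_0)\omega'\}$.
\end{proof}

\begin{theorem}\label{thm:beat}
If $(a,b)$ has two borders, $p\ge3$, and $b>\beta_p$, then some
deterministic bin covering algorithm \ALG{} has $\CR{\ALG}>\rho'_p$.
\end{theorem}

\begin{proof}
Call items of weight $\frac1{p+2}$, $\frac1{p+1}$, and $\frac1p$ small,
medium, and large. We first identify the tight bins, following the
calculation in~\cite{CFL}. A covered bin with $p+2$ or more items weighs at
least $1$. One with $p+1$ items has an item that is not small, so it weighs
at least $\frac p{p+2}+\frac1{p+1}>\rho'_p$.

Consider a covered bin with $p$ items, $s$ of them small and $\ell$ of them
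large. Comparing the sizes with $\frac1p$ gives $\ell\ge1$ and
$\ell(p+1)>s(p-1)$. If $s\ge\ell+1$, this implies $2\ell>p-1$, and then
$s+\ell>p$, which is impossible. Thus, $s\le\ell$, and the weight is
\[
\frac p{p+1}+\frac{\ell}{p(p+1)}-\frac{s}{(p+1)(p+2)}\ge\rho'_p,
\]
with equality exactly when $s=\ell=1$. Such covered bins exist, since
$\frac1{p+1}+\beta_p+\frac{p-2}p=1$ and $b>\beta_p$. Hence,
$\omega=\rho'_p$.

Next, we define \emph{useful} items and \emph{special} bins.

\textbf{Case $p=3$:} An item is useful if its size exceeds $\frac5{12}$.
The large item of a tight bin is useful. A special bin is to receive three
small items and one useful item. Their total size exceeds
$\frac35+\frac5{12}>1$, and their weight is $\frac{14}{15}$.

\textbf{Case $p\ge4$:} An item is useful if it is medium and its size
exceeds
\[
1-\frac1{p-1}-\frac1{p+1}-\frac{p-3}p=\frac1p-\frac2{p(p^2-1)}.
\]
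All medium items of a tight bin are useful. A special bin is to receive one
small item and $p$ useful items. Their total size exceeds
$\frac1{p+2}+1-\frac2{p^2-1}>1$, and their weight is
$\frac1{p+2}+\frac p{p+1}<1$.

In both cases, a tight bin has one small and $p-2$ useful items. A complete
special bin has, say, $u$ small and $v$ useful items, is covered, and weighs
$1-g$ for a constant $g>0$.

Fix a small $\eps>0$. The algorithm diverts items so that, for every $r$,
exactly $\lfloor\eps ur\rfloor$ of the first $r$ small items and
$\lfloor\eps vr/(p-2)\rfloor$ of the first $r$ useful items are diverted.
The diverted items of each kind fill their places in special bins
$1,2,\dots$, in this order. All other items are given to \DHk. At least
$\eps t-O(1)$ special bins are completed, and at most $\eps(t+D)+O(1)$ are
opened. Therefore,
\[
\ALG(I)\ge W+\eps gt-\eps D-O(1),
\]
and Lemma~\ref{lem:gap} applies.
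\end{proof}

Together, the three theorems decide the status of \DHk{} on every interval
considered in~\eqref{eq:CFL}.

\begin{corollary}\label{cor:cover}
Let $(a,b)$ have one or two borders. Then \DHk{} has the best competitive
ratio of any deterministic algorithm if and only if there is only one
border, or $b\le\beta_p$, or $p=2$.
\end{corollary}

\begin{proof}
Compare~\eqref{eq:CFL} with Theorems~\ref{thm:cover}, \ref{thm:pair},
and~\ref{thm:beat}.
\end{proof}

\subsection{Bin packing}

For packing, the strong items are the ones below the border.

\begin{theorem}\label{thm:pack}
Let $p\ge3$. If $\frac1p\in(a,b)$, then every deterministic bin packing
algorithm \ALG{} has $\CR{\ALG}\ge1+\frac1p$. If $(a,b)$ has one or two
borders, the largest being $\frac1p$, then \Harm{} attains this ratio.
\end{theorem}

\begin{proof}
For the lower bound, let $m=\lambda=p-1$. An item of level $i$ has size
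$\frac1p-\delta p^i$ if it is strong, and $\frac1p+\delta p^i$ if it is
weak, with $\delta$ as in the proof of Theorem~\ref{thm:cover}. No bin holds
more than $p$ items, and $p$ items fit if and only if the highest is strong.

We multiply the weights by $p(p-1)$, so that strong items weigh $p-1$ and
weak items weigh $p$. A bin contributes its weight minus $p(p-1)$, and the
contributions sum to
\[
\Phi=(p^2-1)h-p(p-1)\ALG(I).
\]
A bin whose first item is weak has at most $p-1$ items and contributes at
most $0$. A mixed bin starting with $j$ strong items weighs at most
$p^2-j$ and contributes at most $p-j$. A pending bin with $j$ items
contributes $-(p-1)(p-j)$. This proves (a). Counting items gives
$ph\le p\ALG(I)-B$. If $\Phi\ge0$, then $p\ALG(I)\le(p+1)h$, so
\[
B\le h\le(p-2)h=m\Bigl(1-\frac1\lambda\Bigr)h,
\]
which proves (b). For every $\gamma>0$, Lemma~\ref{lem:adv} gives inputs
with $h$ arbitrarily large, $\OPT(I)\le h$, and
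$\ALG(I)>(1+\frac1p-\gamma)h$.

For the upper bound, we return to the unscaled weights and show that no bin
weighs more than $1+\frac1p$. A bin has at most $p-1$ items of weight
$\frac1{p-1}$, which settles bins with at most $p$ items. Any other bin has
$p+1$ items. Let $\ell$ of them have weight $\frac1{p-1}$ and $s$ have
weight $\frac1{p+1}$. Comparing the sizes with $\frac1{p+1}$ gives
$\ell(p+2)<sp$, so $s>\ell$. If $s=\ell+1$, the same inequality gives
$2\ell\le p-1$. If $s\ge\ell+2$, then $2\ell\le p-1$ follows from
$s+\ell\le p+1$. In both cases, $\ell(p+1)\le(\ell+1)(p-1)\le s(p-1)$, so
the weight is
\[
1+\frac1p+\frac{\ell}{p(p-1)}-\frac{s}{p(p+1)}\le1+\frac1p.\qedhere
\]
\end{proof}

The assumption $p\ge3$ is necessary. With sizes above $\frac13$, no bin
holds more than two items, and the algorithm of Babel, Chen, Kellerer, and
Kotov~\cite{BCKK} has ratio at most $1+1/\sqrt5<\frac32$.

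\section{Competitive Analysis of Randomized Algorithms}
\label{sec:rand}

The adversary of Section~\ref{sec:adv} needs to see which items open new
bins. We first show that coin tosses can sometimes replace this knowledge,
and then give two settings in which it is indispensable.

\subsection{Bin covering around $\frac12$ and $\frac13$}

\begin{theorem}\label{thm:norand}
If $\frac1p\in(a,b)$, where $p\in\{2,3\}$, then every randomized bin
covering algorithm \ALG{} has $\CR{\ALG}\le\rho_p$.
\end{theorem}

\begin{proof}
We use the sizes, weights, and contributions from the proof of
Theorem~\ref{thm:cover}. Items now come in batches. All items of a batch
have the level at the midpoint of the window, and the whole batch is
declared high or low. Let $\sigma=\frac{p-1}{p+1}$ and
$\theta=\frac{p+1}{2p}$, fix an integer $R$, and let $N=2R+2$.

The input starts with one high strong item and $p-1$ low weak items. We set
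$H=1$ and start the first round. A round has three steps.
\begin{enumerate}
\item Give $(p-1)H$ weak items. Then declare them low with probability
$\sigma$, and high otherwise.
\item Give $H$ strong items and declare them high. If the weak items were
low, double $H$.
\item If fewer than $R$ rounds have been played, continue with probability
$\theta$. Otherwise, stop.
\end{enumerate}
Let $h$ be the number of strong items. After each round, there are
$(p-1)(h-H)$ high weak items. So in every prefix, there are at most $p-1$
times as many high weak items as strong items, and groups can be formed as
in Lemma~\ref{lem:adv}. Thus, $\OPT(I)\ge h$. Since $\theta(1+\sigma)=1$,
each of the $R$ possible rounds adds one strong item in expectation, and
$\E[h]=R+1$ at the end.

Fix the random choices of the algorithm. No bin contributes more than
$p-1$, and adding items to a covered bin lowers its contribution. We claim
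that a bin opened during a round has an expected final contribution of at
most $0$. The bounds below also hold in round $R$, where stopping is certain.

\textbf{Bins opened by a strong item:} At the end of the round, the bin has
only strong items. If it is covered, it contributes at most $0$. Otherwise,
its expected contribution is at most $\theta(p-1)-(1-\theta)(p+1)=0$.

\textbf{Bins opened by a weak item:} Let the bin have $j$ items just before
the coin of Step~1 is tossed. If $j\ge p$, it needs $p+1$ items to be
covered, and contributes at most $0$. Assume that $j<p$.

Suppose that the batch is low. If the bin is covered at the end of the
round, it contributes at most $j$. Otherwise, its expected contribution is
at most $\theta(p-1)-(1-\theta)pj\le\frac{p-1}{2p}<j$.

Suppose that the batch is high. Then the bin needs $p+1$ items. If it is
covered at the end of the round, it contributes at most
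$-(p+1-j)\le-2\le-\frac{(p-1)j}2$, where the last step uses $p\le3$.
Otherwise, its expected contribution is at most
$-(1-\theta)pj=-\frac{(p-1)j}2$.

In total, the expected contribution is at most
$\sigma j-(1-\sigma)\frac{(p-1)j}2=0$, proving the claim.

At most $p$ bins are opened before the first round, so
$\E[\Phi]\le p(p-1)$. Hence, $\E[\ALG(I)]\le\rho_p(R+1)+1$, whereas
$\E[\OPT(I)]\ge R+1$. We average over the choices of the algorithm and let
$R$ tend to infinity.
\end{proof}

\subsection{Bin covering with items larger than $\frac14$}

We now let $(a,b)=(\frac14,1)$. An item is \emph{small} if its size is
below $\frac13$, and \emph{large} if its size is at least $\frac12$. Here,
$\omega=\frac34$, and the tight bins are the covered bins with one small and
one large item. Items that are neither small nor large are given to \DHk{}
and play no further role. We number the other items $1,\dots,n$, and say
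that item $i$ arrives at time $i$.

Order these items on a line, with a large item of size $y$ at position $y$
and a small item of size $y$ at position $1-y$. Ties are broken by putting
small items below large ones, and then by arrival time. A small and a large
item are \emph{compatible} if the large one is higher, that is, if they
cover a bin together. A \emph{cut} splits the order into a lower and an
upper part, either of which may be empty. For a set $Q$ of items and a cut
$x$, let $d_Q(x)$ be the number of large items minus the number of small
items of $Q$ above $x$.

The algorithm does some deterministic online bookkeeping, and acts on a
sparse random sample of it. The bookkeeping depends on a large integer $K$
and has three parts.

\textbf{Pairing:} We maintain a \emph{pool} of items, all small or all
large. If the pool is empty or of the same kind as the arriving item, the
item joins the pool and is called \emph{leading}. Otherwise, it is paired
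with the highest small item or the lowest large item of the pool, which then
leaves the pool. A pair is \emph{good} if its items are compatible, and
\emph{bad} otherwise.

\textbf{Serving:} An arriving item \emph{serves} as many earlier,
compatible, and not yet served items as it can, up to a limit of $K$. It
gives priority to the item it is paired with, and then to older items.

\textbf{Tickets:} A ticket belongs to an item, and has a \emph{stake} and a
\emph{deadline}. Each leading item gets a \emph{main} ticket, with stake $3$
if the item is small and $4$ if it is large. The deadline is the time at
which the item leaves the pool, or $\infty$ if it never does. A large item
that arrives as the second member of a good pair gets a main ticket with
stake $1$ and deadline $\infty$. In addition, every item $i$ gets a
\emph{side} ticket with stake $\frac1{500}$ and deadline $1.02\,i$. At any
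time, it is known which deadlines have passed.

For the analysis, let $\Delta=\lceil n/K\rceil$. Let $T$ be the arrival
time of the $\Delta$th last small item, or $T=1$ if there are fewer than
$\Delta$ small items. The \emph{score} of a ticket is $1$ if its item is
served no later than the deadline. If the item is never served and the
deadline is at least $T$, the score is $-1$ for a small item and $-2$ for a
large item. In all other cases, the score is $0$.

\begin{lemma}\label{lem:tickets}
The sum of stake times score over all tickets is at least
$\frac n{2500}-O(D+\Delta)$, where the hidden constant does not depend
on $K$.
\end{lemma}

\begin{proof}
Let $\xi=D+\Delta$, and let $X$ be the set of items that serve $K$ items.
Then $|X|\le\Delta$. If an item $j\notin X$ is compatible with an earlier
item $i$, then $i$ is served by time $j$.

Let $M$ be the number of good pairs, and let $w$ be the number of leading
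items served by the deadline of their main ticket. The priority rule gives
$M\le w$.

All but at most $D$ items lie in the tight bins of \OPT. Hence, the final
pool has at most $D$ items, and $d_{\{1,\dots,n\}}(x)\ge-D$ for every cut
$x$. A pair adds $1$ to this quantity if it is good and separated by $x$,
adds $-1$ if it is bad and separated by $x$, and adds $0$ otherwise. Thus,
\begin{equation}\label{eq:cut}
\#\{\text{bad pairs separated by }x\}
\le\#\{\text{good pairs separated by }x\}+2D.
\end{equation}

\textbf{Main tickets:} Let $F$ be the number of small items whose main
ticket has a negative score. Let $g$ be the number of good pairs whose large
item has a main ticket of score $1$. We first show that $g\ge F-O(\xi)$.

From these $F$ items, remove those in $X$ and those that arrive at time $T$
or later or never leave the pool. At least $F-O(\xi)$ remain. If any remain,
let $z$ be the lowest, and let $x$ be the cut just below $z$. The partner of
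each remaining item arrives at time $T$ or later, and hence after $z$. Since
$z$ is never served, that partner is below $z$ or belongs to $X$. So $x$
separates at least $F-O(\xi)$ bad pairs and, by~\eqref{eq:cut}, at least
$F-O(\xi)$ good pairs. The large item of such a good pair is compatible with
$z$. Unless it belongs to $X$, it arrives before $z$, and is then served,
since $z\notin X$. Its main ticket has score $1$: either its deadline is
$\infty$, or it is the leading item of a good pair. This proves
$g\ge F-O(\xi)$.

A large item leaves the pool only when a small item arrives, so at most
$\xi$ leading large items have a main deadline of $T$ or later. Writing each
stake of $4$ as $3+1$, we see that the main tickets give at least
\begin{equation}\label{eq:main}
3w-3F+g-2(M-g)-O(\xi)\ge3w-2M-O(\xi)\ge w-O(\xi).
\end{equation}

\textbf{The size of the pool:} We show that the pool never has more than
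$2w+O(\xi)$ items. Consider the pool at some time. We assume that its items
are small; the other case is symmetric. Disregard the at most $w+D$ items
that are served by their main deadline or never leave. If any items remain,
let $z$ be the last of them to leave. The others leave while $z$ is in the
pool, so they are above $z$. The partner of each remaining item arrives
after $z$ and no later than the deadline of $z$, so it is below $z$ or
belongs to $X$. By~\eqref{eq:cut}, applied just below $z$, at most
$M+2D+\Delta$ items remain. The bound follows.

\textbf{Side tickets:} A prefix $Q$ of the input consists of pairs and a
pool. By~\eqref{eq:cut} and the bound on the pool,
$|d_Q(x)|\le3w+O(\xi)$ for every $x$. Hence, for every set $Q$ of
consecutive items and every cut $x$,
\[
|d_Q(x)|\le H,\qquad\text{where } H=6w+O(\xi).
\]
Such a set has at least $(|Q|-H)/2$ small items. By the deficiency form of
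Hall's theorem, all but $H$ of these can be matched to distinct compatible
items of $Q$. So $Q$ contains at least $(|Q|-3H)/2$ disjoint compatible
pairs.

Split $(\frac n2,n]$ into $50$ time intervals of length $\frac n{100}$. We
get at least $\frac n4-75H$ disjoint compatible pairs $i<j$, each within one
interval, so that $j\le1.02\,i$. Unless $j\in X$, the side ticket of $i$
has score~$1$.

At most $\Delta$ small items, and hence at most $2\Delta+H$ items, arrive at
time $T$ or later. Therefore, at most $0.02\,n+2\Delta+H$ side tickets have
a deadline of $T$ or later. The scores of the side tickets sum to at least
\[
\frac n4-0.04\,n-77H-O(\xi)\ge\frac n5-462w-O(\xi).
\]
We divide this by $500$ and add~\eqref{eq:main}.
\end{proof}

\begin{theorem}\label{thm:randcover}
For sizes in $(\frac14,1)$, some randomized bin covering algorithm has a
competitive ratio strictly larger than $\frac34$.
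\end{theorem}

\begin{proof}
Let $K\ge100$ and $\eps=K^{-2}$. Each item, independently of the others,
activates at most one of its tickets, choosing a ticket of stake $s$ with
probability $\eps s$. It is then called \emph{active}, which happens with
probability at most $5\eps$. An arriving item is placed by the first rule
that applies.
\begin{enumerate}
\item An active item is put in a new bin, which is \emph{reserved} as long
as it holds only this item.
\item An item that serves the item of some reserved bin is put in one such
bin, covering it.
\item A large item is given to \DHk.
\item A small item is put in the \emph{working bin}, which is closed once
it is covered. If there is no working bin, we take a reserved bin whose
activated ticket has a deadline that has passed, or a new bin if there is
none.
\end{enumerate}
Define the \emph{payoff} of an activated ticket as $1$ if its bin is covered
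by Rule~2, and as $0$ if its bin becomes a working bin. If the bin is still
reserved at the end, the payoff is $-1$ for a small item and $-2$ for a
large item. Bins covered by Rule~2 weigh $\frac34$. All other covered bins
weigh at most $1$, since four small items cover a bin, and so do one large
and two small items. Hence, $4(\ALG(I)-W)$ is at least the total payoff
minus $O(1)$.

We now compare the payoff of an activated ticket with its score. They differ
by at most $3$.

Suppose that its item is served, say by $j$. With conditional probability at
least $1-5\eps K$, neither $j$ nor any other item served by $j$ is active.
In that case, $j$ covers the bin, unless the deadline has passed and the bin
has become a working bin. Either way, the payoff is at least the score.

Suppose that its item is never served. Then the payoff is below the score
only if the deadline is before $T$ and the bin stays reserved. In that case,
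Rule~4 opens no new bin from time $T$ on, although $\Delta$ small items
arrive. If $S$ items are active in total, Rules~1, 2, and~4 place at most
$S$, $S$, and $3S+3$ of these small items. So $\Delta\le5S+3$. But
$5\,\E[S]\le25n/K^2\le\Delta/4$, and by Chebyshev's inequality, the event
$\Delta\le5S+3$ has probability $O_K(1/n)$. It therefore costs $O_K(1)$ in
expectation, for all tickets together.

The scores do not depend on the random choices. Lemma~\ref{lem:tickets} now
gives
\begin{align*}
4\bigl(\E[\ALG(I)]-W\bigr)
&\ge\eps\Bigl(\frac n{2500}-O(D+\Delta)\Bigr)-75\eps^2Kn-O_K(1)\\
&\ge\eps\Bigl(\frac n{2500}-\frac{Cn}K-CD\Bigr)-O_K(1),
\end{align*}
for a constant $C$ independent of $K$. Choose $K$ so large that
$C/K\le\frac1{5000}$ and $\eps C\le\eta$. Since $n\ge2t$,
Lemma~\ref{lem:gap} applies.
\end{proof}

\subsection{Bin packing with one border}

\begin{theorem}\label{thm:randpack}
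If $(a,b)$ has one border and $p\ge3$, then some randomized bin packing
algorithm \ALG{} has $\CR{\ALG}<1+\frac1p$.
\end{theorem}

\begin{proof}
Call an item small if its size is at most $\frac1p$, and large otherwise.
Here, $\omega=1+\frac1p$, and a tight bin has one small and $p-1$ large
items. The input has $n=pt+D$ items. A small item of size $s$ and a large
item of size $\ell$ are \emph{compatible} if $s+(p-1)\ell\le1$. In each tight
bin of \OPT, the small item is compatible with a smallest large item, and we
call these two a \emph{key pair}.

Let $r=16p^2$. A small item is \emph{dead} if fewer than $n/r$ compatible
items arrive after it. Let $z$ be the number of key pairs whose small item
is dead. We give one algorithm that gains when $z$ is small, and one that
gains when $z$ is large. Let
\[
c=r\Big/\binom{r(p-1)}{p-1}\qquad\text{and}\qquad
\eps=\min\Bigl\{\frac1{2pr},\frac c{8p},\eta\Bigr\}.
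\]

\textbf{Algorithm $\ALG_1$:} Each small item opens a reserved bin with
probability $\eps$, independently. A large item is put in a reserved bin
that has a compatible small item and fewer than $p$ items, if there is one.
All other items are given to \Harm.

By Chebyshev's inequality, there are at most $\frac n{pr}$ reserved bins,
except with probability $O(1/n)$. In that case, they receive fewer than
$n/r$ large items, so every reserved bin whose small item is not dead ends
up with $p$ items. Such a bin weighs $1+\frac1p$. At least $t-z$ small items
are not dead, and at most $z+D$ are dead. Thus,
\begin{equation}\label{eq:A1}
\E[\ALG_1(I)]\le W-\frac{\eps(t-z)}p+\eps(z+D)+O(1)
\le W-\frac{\eps t}p+\eps(2z+D)+O(1).
\end{equation}

\textbf{Algorithm $\ALG_2$:} The large items are divided into consecutive
blocks of $r(p-1)$. Each block is distributed among $r$ new bins, $p-1$ items
to a bin, by a uniformly random assignment drawn when the block starts. A
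small item is put in a bin with $p-1$ large items if it fits in one, and is
given to \Harm{} otherwise. If $Y$ small items are placed in the first way,
then $\ALG_2(I)\le W-Y/p+O(1)$.

We claim that there is a time $T$ and a set of at least
$\frac z2-\frac nr-1$ disjoint compatible pairs whose large items arrive
before $T$ and whose small items arrive after $T$. We may assume that
$z\ge2$. Order the $z$ key pairs by the arrival of their small items. Let
$Z_1$ be the first $\lfloor z/2\rfloor$ of them and $Z_2$ the next
$\lfloor z/2\rfloor$, and fix a bijection between the two sets. Let $T$ be
just after the last small item of $Z_1$. Let $\ell^*$ be the largest size of
a large item in $Z_1$. The small item paired with it is dead, so fewer than
$n/r$ large items of size at most $\ell^*$ arrive after $T$. Call these
\emph{exceptional}.

Consider a pair in $Z_2$ such that neither it nor its counterpart in $Z_1$
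has an exceptional item. If its large item arrives before $T$, keep the pair.
Otherwise, that item is larger than $\ell^*$, and we replace it with the
large item of the counterpart, which is smaller and arrives before $T$. This
proves the claim.

Mark the large items of these pairs. All but $O(1)$ marked items lie in
blocks completed before $T$, and there are at most $\frac n{r(p-1)}$ such
blocks. If a block has $j$ marked items, the expected number of its bins
that get only marked large items is $c\binom j{p-1}\ge c(j-(p-1))$. Hence,
the expected number of such bins completed before $T$ is at least
$c(\frac z2-\frac{2n}r)-O(1)$.

Assign to each such bin the small partner of its largest item. These
partners are distinct, arrive after $T$, and fit with the large items of
their bins. Either the bin receives a small item, or its assigned item is
put in another bin of large items. So $Y$ is at least half the number of
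these bins. Since also $Y\ge0$,
\begin{equation}\label{eq:A2}
\E[\ALG_2(I)]\le W-\frac c{4p}\max\Bigl\{0,z-\frac{4n}r\Bigr\}+O(1)
\le W-2\eps\Bigl(z-\frac{4n}r\Bigr)+O(1).
\end{equation}

Let \ALG{} run $\ALG_1$ or $\ALG_2$, each with probability $\frac12$.
Averaging \eqref{eq:A1} and~\eqref{eq:A2}, and using
$\frac{8n}r\le\frac t{2p}+D$, we get
\[
\E[\ALG(I)]\le W-\frac{\eps t}{4p}+\eps D+O(1).
\]
The result follows from Lemma~\ref{lem:gap}.
\end{proof}

\begin{corollary}
Some randomized algorithm has a strictly better asymptotic competitive ratio
than the best deterministic algorithm in each of the following problems:
\begin{itemize}
\item bin covering with $\frac14\le a<\frac13$ and $b>\frac23$;
\item bin packing with one border and $p\ge3$.
\end{itemize}
\end{corollary}

\begin{proof}
For covering, combine Theorems~\ref{thm:pair} and~\ref{thm:randcover}. For
packing, combine Theorems~\ref{thm:pack} and~\ref{thm:randpack}.
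\end{proof}

\section{Concluding Remarks}

The case for \DHk{} in~\cite{CFL} rested on a comparison with Dual Next-Fit.
When the item sizes vary across a single border, \DHk{} is in fact optimal
among all deterministic online algorithms. With two borders, the only
exceptions are the intervals with $p\ge3$ and $b>\beta_p$. For bin packing
with one or two borders and $p\ge3$, \Harm{} is an optimal deterministic
algorithm without exception.

The effect of randomization depends on both the problem and the interval.
With sizes in $(\frac14,\frac12)$, it helps for packing but not for covering.
For covering, it does not help on $(\frac13,1)$, but it does on
$(\frac14,1)$. Our randomized algorithms are designed to establish these
separations, and their gains are too small to be of practical use. Also, the
deterministic adversary uses sizes whose precision grows with the length of
the input, so its bounds do not carry over to a fixed finite set of sizes.

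We have not determined the optimal ratios behind the strict inequalities of
Table~\ref{tab}. For intervals with three or more borders,
Theorems~\ref{thm:cover} and~\ref{thm:pack} still give bounds, but we do not
claim that they are tight. Finally, we do not know whether randomization
helps for covering with one border and $p\ge4$. The proof of
Theorem~\ref{thm:norand} uses $p\le3$ in a single inequality. For larger
$p$, a bin with $p-1$ weak items can gain $p-1$ units of weight at a risk of
only $2$, which suggests that randomized algorithms may then do better.

\end{document}
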